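\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Alt}{\operatorname{Alt}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}

\begin{document}

\begin{center}
{\LARGE\textbf{Compiled Orbit-Space Dominance: Few-Body Equivariant Circuits Run on $O(\log K)$ Qubits for Every Qubit-Permutation Group}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
The states invariant under a permutation group form a space whose dimension $K$ is the number of orbits, so $\lceil\log_2K\rceil$ qubits can store them. Running an equivariant circuit on so few qubits is harder: generic synthesis of its compressed layers costs a power of $K$, and decompression forfeits the saving. We show that polynomially many gates suffice, to any inverse-polynomial accuracy, when the generators are sums of bounded $k$-body terms with $k$ fixed. For products of symmetric groups, acting on a discretized simplex or on qubits, such circuits compile onto exactly $\lceil\log_2K\rceil$ qubits, with no ancillas and no new trainable parameters. For every permutation group acting on qubits, their Born distributions from the all-zero state can be sampled on $O_k(\log K)$ qubits in total. In this general case we prove that the circuits exist, but not that they can be found efficiently from the group. The proofs rest on an ancilla-free method for computing with ranks and on a structure theorem for permutation groups. The first also gives exact polynomial-size circuits for number-conserving excitation gates of $f$ fermions in $M$ modes on the minimum of $\lceil\log_2\binom Mf\rceil$ qubits.
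\end{abstract}

\section{Introduction}

Symmetry is one of the few general ways to shrink the state space of a large stochastic system. When relabelling the components leaves a distribution unchanged, one probability per orbit describes it completely. \citet{zhang} turn this observation into a quantum simulator for multivariate extremes, Q-Edge, which stores the $K$ orbits of a discretized angular simplex on $\log_2K$ qubits.

Their orbit-space dominance theorem says that this small register can reproduce any equivariant circuit with an invariant initial state. It is a statement about abstract unitaries, and they note that it bounds neither compiled gate count nor depth. The omission matters most where the compression is of most interest. For $D$ exchangeable variables at resolution $N=D$, the register shrinks from about $2D$ qubits to about $3.7\sqrt D$, but generic synthesis of a single compressed layer takes $2^{\Theta(\sqrt D)}$ gates. Expanding the state, applying the layer and compressing again would restore the qubits that were to be saved. We therefore ask: \emph{can the qubit saving promised by symmetry be collected without a superpolynomial cost in gates?}

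We prove that it can for circuits with few-body generators. This class contains the shared-parameter ansatz of \citet{zhang}, the usual permutation-equivariant quantum neural networks, and QAOA on symmetric graphs. For the block symmetries used in Q-Edge, the whole computation fits on exactly $\lceil\log_2K\rceil$ qubits, even if every basis state is occupied (Theorem~\ref{thm:block}). For an arbitrary group permuting qubits, there are polynomial-size circuits whose total width is within a constant factor of $\log_2K$ (Theorem~\ref{thm:all}). The constant depends on the locality of the generators and not on the group.

\subsection{Related literature}

Earlier work bears on our question from three directions.

\subsubsection{Can symmetric dynamics be run in compressed form?}
Equivariant circuits are a standard design in quantum learning and optimization \citep{nguyen,shaydulin}. For the full symmetric group on qubits, $K$ is polynomial in $D$. The dynamics can then be simulated classically \citep{anschuetz,chang} or on logarithmically many qubits \citep{lutz}. The Schur transform compresses such states efficiently, but it starts from the full register \citep{bacon}. Our concern is the range in which $K$ is superpolynomial yet far smaller than the ambient dimension. We know of no earlier compilation result in this range for general groups.

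\subsubsection{Can the minimal register be used without workspace?}
This question has been studied most closely for particle-number conservation \citep{bravyi}. Put $I=\lceil\log_2\binom Mf\rceil$ for $f$ fermions in $M$ modes. \citet{harrison} reach $I$ qubits at a gate cost that is exponential in general. \citet{carolan} obtain efficient rotations with $I+o(I)$ qubits when $f=o(M)$, and with $I+O(1)$ qubits when $f=\Theta(M)$. Their second construction is the closest antecedent of our Theorem~\ref{thm:rot}, and their gate counts are much smaller than ours. We also use enumerative coding \citep{cover}, and our way of finding workspace is related to conditionally clean ancillas \citep{khattar}.

\subsubsection{Which groups have few orbits?}
\citet{babai} show that a group with subexponentially many orbits on bit strings has large alternating composition factors. \citet{falque} classify the closed infinite groups whose numbers of orbits on finite sets grow polynomially. Orbit counting for a general finite group is \#P-hard, and it is \#BIS-hard to approximate \citep{goldberg,gj}. We need a structural description that retains $\log K$ up to a constant factor. Its proof uses several classical devices: structure forests \citep{luks}, one-headed subnormal subgroups and $k$-closures \citep{w39,w69}, the commutator argument of \citet{bochert}, and an order bound for primitive groups \citep{maroti}.

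\subsubsection{A unified answer through occupation numbers}
Up to a constant factor in qubits, we show that the symmetry of a few-body circuit comes from exchanging identical blocks, each with polynomially many internal states. It is then enough to record how many blocks occupy each state. Few-body generators change only a few of these numbers at a time, and we carry out such changes directly on the rank of the list.

\subsection{Structure of the Paper}
Section~\ref{sec:principle} defines the model and states the two tools. Section~\ref{sec:results} gives the compilation theorems, and Section~\ref{sec:discussion} discusses their scope. The proofs are in the Appendix.

\section{A Compilation Principle for Orbit-Space Circuits}\label{sec:principle}

\subsection{The Compilation Bottleneck}

Logarithms are to base two. There are $D\ge2$ sites, and the configuration space $\cX$ is either the simplex lattice
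\[
\cX_N=\{x\in\mathbb Z_{\ge0}^D:\ x_1+\dots+x_D=N\},\qquad N\ge1,
\]
or the set $\{0,1\}^D$, for which we put $N=1$. Each site carries $\mathbb C^{N+1}$. A group $G\le S_D$ permutes the sites and has $K$ orbits on $\cX$. The normalized uniform superpositions $\ket{\Omega_O}$ over the orbits $O$ form an orthonormal basis of the invariant subspace $V_{\rm sym}\subseteq\mathbb C^{\cX}$.

\begin{definition}[Few-body equivariant circuit]
A \emph{$k$-body generator} is a sum $H=\sum_Ah_A$ over nonempty sets $A$ of at most $k$ sites, where $h_A$ is Hermitian, acts on $A$ and has norm at most one. We require that $H$ commute with $G$ and preserve $\mathbb C^{\cX}$. A \emph{$k$-body equivariant circuit} with $T$ layers and angle bound $\tau\ge1$ is a family
\[
U(\theta)=e^{-i\theta_TH_T}\cdots e^{-i\theta_1H_1},\qquad\theta\in[-\tau,\tau]^T,
\]
in which each $H_t$ is a $k$-body generator.
\end{definition}

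No geometric locality is assumed, and the terms of a generator need not commute. Hadamard layers and shared single-qubit rotations have $k=1$. A CZ layer on an invariant graph has $k=2$.

\begin{definition}[Compiled circuit]
A \emph{compiled circuit} is a fixed sequence of one- and two-qubit gates, each of which is constant or has the form $e^{-i\theta_t\sigma}$ for a fixed Hermitian $\sigma$. Its qubit count includes all workspace.
\end{definition}

A compiled circuit thus has no trainable parameters other than those of $U(\theta)$.

\subsection{Ancilla-Free Rotations on a Ranked Register}

A \emph{layered automaton} reads a string in $\{0,\dots,d-1\}^M$ once from left to right, with a deterministic transition rule that may depend on the position. A set $\cS$ has \emph{width} at most $\omega$ if it is accepted by such an automaton with at most $\omega$ states per layer. We store $x\in\cS$ as the binary expansion of $\rk_{\cS}(x)$, the number of lexicographically smaller members of $\cS$.

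\begin{theorem}[Ancilla-free matching rotations]\label{thm:rot}
Let $\cS\subseteq\{0,\dots,d-1\}^M$ be stored on $\nu=\lceil\log|\cS|\rceil\ge1$ qubits. Let $\cT_0,\cT_1\subseteq\cS$ be disjoint and of equal size, and suppose that all three sets have width at most $\omega$. Pair the $j$th member of $\cT_0$ with the $j$th member of $\cT_1$, in lexicographic order. For a Hermitian $2\times2$ matrix $\sigma$, consider the unitary that acts as $e^{-i\theta\sigma}$ on every pair and fixes all other basis states. It is implemented exactly by a compiled circuit on the $\nu$ qubits with $O(Md\,\omega^3\nu^5)$ gates.

The same holds for the unitary that multiplies the members of one subset of $\cS$, of width at most $\omega$, by $e^{-i\theta}$.
\end{theorem}

The proof is in Appendix~\ref{app:rot}.

\subsection{Exchangeable Blocks inside an Arbitrary Symmetry}

For a permutation group $L$, write $K(L)$ for its number of orbits on bit strings. The wreath product $L\wr S_m$ acts on $m$ copies of the domain of $L$. Its orbits are multisets of $L$-orbits, so
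\[
K(L\wr S_m)=\binom{K(L)+m-1}{m}.
\]
The \emph{$k$-closure} $G^{(k)}$ is the group of all permutations that agree, on each set of at most $k$ sites, with some element of $G$. Since $G\le G^{(k)}$, we have $K(G^{(k)})\le K(G)$. Every $k$-body generator on qubits that commutes with $G$ also commutes with $G^{(k)}$.

\begin{theorem}[Exchangeable blocks capture the orbit count]\label{thm:structure}
For every $k\ge1$ there is a constant $\kappa_k$ with the following property. For every $G\le S_D$, the closure $G^{(k)}$ contains a direct product
\[
R=(L_1\wr S_{m_1})\times\dots\times(L_r\wr S_{m_r}),
\]
whose factors act on the parts of a partition of the sites, such that
\[
\max_iK(L_i)\le D^{16}\qquad\text{and}\qquad\log K(R)\le\kappa_k\log K(G).
\]
Single sites are allowed as parts.
\end{theorem}

The proof is in Appendix~\ref{app:structure}. The first inequality keeps the gate count polynomial, and the second controls the number of qubits.

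\section{Results}\label{sec:results}

\subsection{Does Dominance Survive Compilation on the Minimal Register?}

\begin{theorem}[Compiled dominance for block symmetries]\label{thm:block}
Let $G=S_{D_1}\times\dots\times S_{D_r}$ act on $\cX_N$ or on $\{0,1\}^D$, where $\sum_iD_i=D$. There is a labelling $\psi$ of the orbits by $0,\dots,K-1$, computable in both directions in time polynomial in $D$ and $N$, with the following property. Put $\iota\ket{\Omega_O}=\ket{\psi(O)}$. For every $k$-body equivariant circuit and every $0<\varepsilon<1$, there is a compiled circuit $\widetilde U$ on exactly $\lceil\log K\rceil$ qubits, with $(DN)^{O(k)}T^2\tau^2/\varepsilon$ gates, such that
\[
\bigl\|\widetilde U(\theta)\,\iota-\iota\,U(\theta)|_{V_{\rm sym}}\bigr\|\le\varepsilon
\qquad\text{for all }\theta\in[-\tau,\tau]^T.
\]
\end{theorem}

The construction is explicit and is given in Appendix~\ref{app:compile}. An orbit-uniform initial state becomes a computational basis state. Measuring the output and choosing a uniform member of the observed orbit then reproduces the original Born distribution within total variation $\varepsilon$. Unused labels are never observed, so $K$ need not be padded to a power of two. In the example of the introduction, polynomially many gates on about $3.7\sqrt D$ qubits suffice.

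\subsection{Does the Saving Extend to Every Permutation Group?}

\begin{theorem}[Compiled dominance for all qubit-permutation groups]\label{thm:all}
Let $G\le S_D$ be arbitrary, with $K$ orbits on $\{0,1\}^D$. For every $k$-body equivariant circuit and every $0<\varepsilon<1$, there is a compiled circuit with
\[
\text{at most }\lceil\kappa_k\log K\rceil\text{ qubits}
\qquad\text{and}\qquad D^{O(k)}T^2\tau^2/\varepsilon\text{ gates}
\]
whose measured output, after classical decoding, is within total variation $\varepsilon$ of the Born distribution of $U(\theta)\ket{0^D}$ for all $\theta\in[-\tau,\tau]^T$. The randomized decoder runs in expected polynomial time, given a table of polynomial size that depends only on $G$ and $k$.
\end{theorem}

The proof is in Appendix~\ref{app:compile}. With $k=2$, the theorem covers the qubit-permutation reference model of \citet{zhang} for every subgroup and every equivariant CZ entangler.

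\subsection{Does the Method Apply to Conservation Laws?}

\begin{corollary}[Fermions on the minimal register]\label{cor:fermion}
Let $0<f<M$, and store the occupation strings of $f$ fermions in $M$ modes by their ranks on $\lceil\log\binom Mf\rceil$ qubits. For every number-conserving monomial $Z$ in the creation and annihilation operators, with any complex coefficient, $e^{-i\theta(Z+Z^\dagger)}$ is implemented exactly by $M^{O(1)}$ gates without ancillas.
\end{corollary}

\section{Discussion}\label{sec:discussion}

For few-body equivariant models, the orbit count bounds the space needed for efficient computation as well as the space needed for storage. Block symmetries attain the storage bound exactly, and every qubit-permutation symmetry attains it up to a constant factor. Unconstrained polynomial-size circuits on a reduced register therefore approximate these equivariant models, which supplies a gate-level justification for the design of Q-Edge.

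The results have limits. The gate counts are polynomials of high degree, and our value of $\kappa_k$ is enormous, so we make no claim about present hardware. Theorem~\ref{thm:all} is an existence result, since we do not analyse the time needed to find $R$. It concerns qubits; on the simplex lattice we treat only block symmetries. Equivariant circuits with generators of unbounded locality are not covered. It remains open whether $(1+o(1))\log K$ qubits suffice for every group when preprocessing is unrestricted.

\appendix
\section*{Appendix}

\section{Ancilla-Free Rotations}\label{app:rot}

\subsection{Setup and Notation}

Identify the basis states of $\nu$ qubits with the integers in $[0,2^\nu)$. A partial injection of this set has \emph{cost} $c$ if it is the restriction of a product of at most $c$ multiply controlled NOT gates, with controls of either polarity. Nothing is required of this product outside the domain of the injection. Costs add under composition, and are unchanged by inversion or by adding controls.

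Adding a constant modulo $2^j$ to the lowest $j$ bits has cost $j^2$, since each power of two is added by a cascade of at most $j$ gates. An initial interval is a disjoint union of at most $\nu$ subcubes. Hence a gate on the leading qubit, conditioned on the other bits encoding a number below a given bound, is a product of at most $\nu$ multiply controlled gates.

We use one published result. A multiply controlled single-qubit gate on $\nu$ qubits has an exact ancilla-free circuit of $O(\nu^2)$ one- and two-qubit gates \citep[Lemma 7.5 and Corollary 7.6]{barenco}. For a controlled $e^{-i\theta\sigma}$, the only gates in that circuit that depend on $\theta$ are singly controlled gates $e^{\pm i\theta\sigma/2^j}$.

\subsection{Arithmetic in Place}

\begin{lemma}[Moving intervals]\label{lem:move}
The permutation that exchanges, by translation, an interval in the lower half of $[0,2^\nu)$ with one of equal length in the upper half, and fixes everything else, has cost $O(\nu^2)$. Consequently, translating $p$ disjoint intervals of the lower half onto $p$ disjoint intervals of the lower half has cost $O(p\nu^2)$.
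\end{lemma}

\begin{proof}
Controlled on the leading bit, add constants modulo $2^{\nu-1}$ that bring each interval to the start of its half. Flip the leading bit if the other bits encode a number below the common length, and undo the additions. For the second claim, exchange each source interval with the copy of its destination in the upper half, and then flip the leading bit.
\end{proof}

\begin{lemma}[Transposing rectangles]\label{lem:transpose}
Let $I_1,\dots,I_p\subseteq[0,2^{\nu-3})$ be disjoint intervals with $|I_t|=A_tB_t$. The map that sends offset $yA_t+x$ to offset $xB_t+y$ within each $I_t$, for $0\le x<A_t$ and $0\le y<B_t$, has cost $O(p\nu^3)$.
\end{lemma}

\begin{proof}
Round $A_t$ and $B_t$ up to powers of two, $2^{a_t}$ and $2^{b_t}$. Then $\sum_t2^{a_t+b_t}\le2^{\nu-1}$. Intervals of these lengths, packed in decreasing order, are subcubes of the lower half. Move each $I_t$ to the start of its subcube. By controlling on the high bits we can treat the subcubes separately, so we drop the index $t$.

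We divide by $A$ in steps $j=b,\dots,1$. Before step $j$, the lowest $a+j$ bits hold a number $z<2h$, where $h=2^{j-1}A\le2^{a+j-1}$. Add $2^{a+j-1}-h$ modulo $2^{a+j}$. If the highest of these bits is now zero, add $h$ to the others modulo $2^{a+j-1}$. The result is $(0,z)$ if $z<h$, and $(1,z-h)$ otherwise. After all steps, $yA+x$ has become the pair of binary fields $(y,x)$, at cost $O(\nu^3)$. Exchange the fields and run the division by $B$ backwards. Finally, move the intervals back.
\end{proof}

\subsection{Changing the Ranking}

Given a layered automaton, order its final states, and order the edges entering each state. The \emph{backward order} compares two accepted strings by their final states, then by the last edges of their paths, then by the preceding edges, and so on. Prefixes leading to a common state are ordered in the same way.

\begin{lemma}[Sweeping an automaton]\label{lem:sweep}
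If an automaton of width $\omega$ accepts at most $2^{\nu-3}$ strings, the map from lexicographic rank to backward rank has cost $O(Md\,\omega\nu^3)$.
\end{lemma}

\begin{proof}
For a state $s$, let $A_s$ count the prefixes leading to it and let $B_s$ count its accepted continuations. Discard states with $A_sB_s=0$. \emph{Layout $i$} concatenates intervals of length $A_sB_s$, one for each state $s$ of layer $i$. A string passing through $s$ is placed at offset $yA_s+x$, where $x$ is the backward rank of its prefix and $y$ is the lexicographic rank of its continuation. Layout $0$ is the lexicographic ranking, and layout $M$ is the backward ranking.

In layout $i-1$, the interval of $s$ splits into consecutive intervals, one for each edge $s\to t$. In such an interval the offset is $y'A_s+x$, where $y'<B_t$ ranks the continuation from $t$. Transpose all these intervals to obtain offsets $xB_t+y'$. Then move them so that the intervals of the edges entering each $t$ are consecutive and in the chosen order. Within their union the offset is $x'B_t+y'$, where $x'$ is the backward rank of the extended prefix. A second transposition gives layout $i$. A layer has at most $d\omega$ edges, so Lemmas~\ref{lem:move} and~\ref{lem:transpose} give the bound.
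\end{proof}

\begin{lemma}[Separating two subsets]\label{lem:filter}
Let $\cT_0,\cT_1\subseteq\cS$ be disjoint, let all three sets have width at most $\omega$, and suppose $|\cS|\le2^{\nu-4}$. The map
\[
\rk_{\cS}(x)\longmapsto t\,2^{\nu-1}+\rk_{\cT_t}(x),\qquad x\in\cT_t,\quad t\in\{0,1\},
\]
has cost $O(Md\,\omega^3\nu^3)$.
\end{lemma}

\begin{proof}
Run the three automata in parallel. Merge the final states into four, which correspond in order to $\cT_0$, to $\cT_1$, to the rest of $\cS$ and to rejection. After Lemma~\ref{lem:sweep}, the sets $\cT_0$ and $\cT_1$ occupy the first two intervals, each in backward order. Exchange the second interval with the start of the upper half. In half $t$, invert Lemma~\ref{lem:sweep} on $\nu-1$ qubits, for the same automaton with only the state of $\cT_t$ accepting.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rot}}

If $\nu\le5$, treat the pairs one at a time, each by a basis permutation and one controlled gate. Otherwise divide $[0,2^\nu)$ into $32$ segments according to the five leading bits. Both members of the $j$th pair increase with $j$. The pairs therefore split into at most $63$ consecutive runs, in each of which both members stay in fixed segments. Different runs involve disjoint basis states, so it suffices to implement one.

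Let $\cT_0',\cT_1'$ be the members of the run, and let $\cS'$ consist of the strings whose ranks lie in its one or two segments. Comparison with a fixed string takes three states per layer, so these sets have width $O(\omega)$. Moreover $|\cS'|\le2^{\nu-4}$. A permutation of the $32$ segments takes $\rk_{\cS}$ to $\rk_{\cS'}$ on $\cS'$, because every occupied segment but the last is full. Following it by Lemma~\ref{lem:filter}, we obtain a permutation circuit $Q$ that sends the $j$th pair of the run, counted from zero, to $(j,\,2^{\nu-1}+j)$.

Let $Y$ apply $e^{-i\theta\sigma}$ to the leading qubit when the other bits encode a number below $|\cT_0'|$. The circuit $Q$ permutes all basis states, and it maps the run \emph{onto} the set where $Y$ acts. Hence $Q^{-1}YQ$ rotates the pairs of the run and fixes every other basis state, whatever $Q$ does to it. Decomposing the controlled gates gives $O(Md\,\omega^3\nu^5)$ gates.

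For the phase gate, take $\cT_1=\emptyset$ and $\sigma=\ket0\bra0$ in the same construction. \qed

\section{The Structure Theorem}\label{app:structure}

\subsection{Setup and Notation}

Replacing $G$ by $G^{(k)}$ does not increase $K(G)$, so we assume $G=G^{(k)}$. We repeatedly use
\begin{equation}\label{eq:index}
K(L)\le K(L')\le[L:L']\,K(L)\qquad\text{for }L'\le L.
\end{equation}
For a nonempty set $C$ of sites, let $G_C$ be its setwise stabilizer and let $G^C$ be the group that $G_C$ induces on $C$. Let $G(C)$ consist of the elements of $G$ that fix every site outside $C$. We regard it also as a normal subgroup of $G^C$, and put
\[
F(C)=G^C/G(C),\qquad u(C)=\log K(G^C),\qquad w(C)=\log K(G(C)).
\]
Hamming weight is invariant, so $1\le\log(|C|+1)\le u(C)\le w(C)\le|C|$. The weight $u$ will give lower bounds on $K(G)$, whereas $w$ measures the cost of storing $C$. We shall merge sites into larger sets while keeping these two weights comparable.

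For $j\ge5$, call a finite group \emph{$j$-free} if no subgroup has $\Alt(j)$ as a quotient. This property passes to subgroups, quotients and extensions.

Put $\delta=1/(4k)$. For an integer $m_0$ define
\begin{gather*}
\ell=\log m_0,\qquad s_0=m_02^{\ell^2},\qquad s_1=2^{2\ell^6},\\
\eta_1=\sum_{h\ge0}\min(1/\ell,\,2^{-h/2}),\qquad
\eta_2=\sup_{d\ge m_0}\frac{\log(50d^{\sqrt d})}{d}.
\end{gather*}
Fix $m_0\ge k+50$, depending only on $k$, so large that $\ell^6<m_0$, that $3\eta_1+4\eta_2+2/m_0\le1/4$, and that for all $m\ge m_0$,
\begin{gather}
2\log^2m\le m^{\delta/4},\qquad k!\,m^{1/4}<\lfloor m/2\rfloor,\label{eq:c1}\\
s_0\,2^{\sqrt{\log m}}\log^2m\le m^\delta\quad\text{if }\log m\ge\ell^3,\label{eq:c2}\\
(k!\log^kq)^2\le\frac1{11}\log\binom{q+m-1}m\quad\text{for integers }2\le q\le2^{m^\delta}.\label{eq:c3}
\end{gather}
Condition~\eqref{eq:c3} can be met because its left side is at most $(k!)^2\sqrt m$ and is $o(q)$, while the logarithm on the right is at least $\max\{\log m,\min(q-1,m)\}$.

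\subsection{Three Group-Theoretic Lemmas}

\begin{lemma}[The quotient of a set]\label{lem:tuples}
The group $F(C)$ acts faithfully on a set of at most $k!\,w(C)^k$ points.
\end{lemma}

\begin{proof}
Put $L=G(C)$. The stabilizer in $L$ of $j$ sites of $C$ has index at most $|C|^j\le K(L)^j$. By~\eqref{eq:index} it has at most $K(L)^{j+1}$ orbits on bit strings, and hence at most $(j+1)w(C)$ orbits on sites. So $L$ has at most $k!\,w(C)^k$ orbits on $C^k$, and $F(C)$ permutes them. Suppose $g\in G^C$ preserves each one. Extended by the identity outside $C$, it agrees on any $k$ sites with an element of $L$. It therefore lies in $G^{(k)}=G$, and so in $L$.
\end{proof}

The members of a $G$-invariant partition of the sites will be called \emph{cells}.

\begin{lemma}[Combining cells]\label{lem:free}
Let $E\le G$ stabilize a collection of cells. Let $E^0\trianglelefteq E$ consist of the elements that fix each cell $C$ in the collection and act on it as a member of $G(C)$. If each $F(C)$ is $j$-free, and each $E$-orbit on the collection has fewer than $j$ members, then $E/E^0$ is $j$-free.
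\end{lemma}

\begin{proof}
The action of $E/E^0$ on the collection has its kernel in $\prod_CF(C)$ and its image in a product of symmetric groups of degree less than $j$.
\end{proof}

A \emph{head} of a finite group is a subnormal subgroup that has a unique maximal normal subgroup, with nonabelian quotient. This simple quotient is its \emph{top}. The next lemma goes back to \citet{w39}; we include a proof.

\begin{lemma}[Heads and composition factors]\label{lem:heads}
Let $X'\trianglelefteq X$. The tops of the heads of $X$ not contained in $X'$ are exactly the nonabelian composition factors of $X/X'$, counted with multiplicity.
\end{lemma}

\begin{proof}
Take a composition series of $X$ through $X'$. Given a head, let $Y$ be the smallest term containing it and let $\pi:Y\to J$ be the map onto the next simple factor. The image of the head is nontrivial and subnormal, so it is $J$, and $J$ is its top. It remains to show that, for nonabelian $J$, exactly one head of $Y$ maps onto $J$.

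If $Z\le Y$ maps onto $J$, it has a smallest normal subgroup $Z^*$ that does so. Indeed, the intersection of two such subgroups contains their commutator, and $J$ is perfect. Suppose $Z_1\trianglelefteq Z$ also maps onto $J$. Then $Z_1^*$ is normal in $Z$ by uniqueness, and $Z^*$ is normal in $Z_1$, so $Z_1^*=Z^*$. Hence $Z^*=Y^*$ for every subnormal $Z$ that maps onto $J$.

In particular, every proper normal subgroup of $Y^*$ lies in $\ker\pi$, so $Y^*$ is a head. Conversely, a head $W$ that maps onto $J$ satisfies $W=W^*=Y^*$.
\end{proof}

\subsection{The Structure Forest and Two Merging Moves}

Let $\cP$ be a $G$-invariant partition. On each $G$-orbit of cells, choose a maximal chain of invariant partitions. This gives a forest whose roots are the orbits and whose leaves are the cells. The group $G$ is transitive on each level of each tree.

The stabilizer $G_v$ of an internal node $v$ induces a primitive group $P_v$ on its $d(v)\ge2$ children. For a leaf $v=C$ put $P_v=F(C)$. In both cases $P_v$ is a quotient of $G_v$. An internal node is \emph{giant} if $d(v)\ge m_0$ and $P_v\ge\Alt(d(v))$. Let $\mu(v)$ be the sum of $u(C)$ over the cells below $v$, and let $c(v)=\mu(v)/d(v)$ be the common weight of its children.

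A head of $G$ is \emph{active at $v$} if it lies in $G_v$ and has nontrivial image in $P_v$. It is then a head of $G_v$. By Lemma~\ref{lem:heads},
\begin{equation}\label{eq:active}
\text{the tops of the heads active at $v$ form a sub-multiset of the composition factors of $P_v$.}
\end{equation}
A head is \emph{large} if it moves some cell and its top is $\Alt(m)$ with $m\ge m_0$. A large head is \emph{pure} if it is active only at giant nodes.

\begin{lemma}[Blocks of a pure head]\label{lem:pure}
Let $W$ be pure with top $\Alt(m)$, and let $V$ be the set of nodes where it is active. Let $C$ be the union of the cells below $V$, and put $b=\sum_{v\in V}c(v)$.
\begin{enumerate}
\item[(i)] Each $v\in V$ has $m$ children, and no other head is active at $v$.
\item[(ii)] $C$ is a disjoint union of blocks $\Delta_1,\dots,\Delta_m$, each made of one child of every $v\in V$. Elements of $G(C)$ induce all even permutations of these blocks.
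\item[(iii)] If $b<m$, then distinct $G$-images of $C$ are disjoint, and $G_C$ permutes the blocks.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from~\eqref{eq:active}. The image of $W$ in $P_v$ is nontrivial, subnormal and perfect, so it is $\Alt(m)$. Thus $W$ fixes nothing strictly below $v$, and the nodes of $V$ have disjoint subtrees. All these actions factor through the top of $W$, and they are equivalent because $m\ge7$. Form the blocks by grouping children with the same stabilizer in $W$.

Let $C'$ be a cell outside $C$. Descending to it from its root, we meet no node where $W$ is active. So $W$ fixes $C'$ and acts on it through $G(C')$. Multiplying by elements of these groups removes the action outside $C$, which proves (ii).

Suppose $gC$ meets $C$. Then some $v\in V$ and $v'\in gV$ lie on a common path from a root. If $v\ne v'$, the upper node has a child of weight at least $m>b$, which is impossible. So $v=v'$, and (i) gives $gWg^{-1}=W$. Hence $g$ preserves $V$ and permutes the blocks.
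\end{proof}

Start from the partition into single sites, and apply the following moves for as long as possible, choosing a new forest after each.
\begin{description}
\item[Move I.] Take a node with fewer than $m_0$ children, all of them cells with $u\le\ell^2$. Merge these cells.
\item[Move II.] Take a pure head with $b\le\min(\log^2m,\,8\log D)$. Merge the cells of its set $C$.
\end{description}
In either move we merge all $G$-images in the same way. The partition stays invariant, by Lemma~\ref{lem:pure}(iii) for Move II. The number of cells decreases, so the process stops.

\subsection{The Cells That Arise}

Call a cell $C$ \emph{plain} if $|C|\le s_1$, the group $F(C)$ is $m_0$-free, and
\begin{equation}\label{eq:inv}
w(C)\le s_0\,2^{u(C)^{1/4}}.
\end{equation}
Call it \emph{exchangeable} if it was created by Move II and $G(C)$ contains a group $L\wr S_m$ on its blocks such that, with $q=K(L)$,
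\begin{equation}\label{eq:exch}
\beta(C):=\log\binom{q+m-1}m\le2u(C),\qquad\log|F(C)|\le u(C)/10.
\end{equation}
An exchangeable cell also satisfies~\eqref{eq:inv}, since $w\le\beta\le2u\le50\cdot2^{u^{1/4}}$. If in addition $u(C)\le\ell^6$, then $|F(C)|<m_0!/2$, so $F(C)$ is $m_0$-free.

\begin{lemma}[Two kinds of cell]\label{lem:cells}
Every cell that occurs in the process is plain or exchangeable.
\end{lemma}

\begin{proof}
Single sites are plain. Assume the claim for the old cells, and let $C$ be a new one. After Move I we have $w(C)\le|C|\le m_02^{\ell^2}=s_0$. Lemma~\ref{lem:free} with $E=G_C$ shows that $F(C)$, a quotient of $E/E^0$, is $m_0$-free. So $C$ is plain.

Now consider Move II. The values of $u$ on the old cells of a block sum to $b\le\log^2m$. A block therefore has at most $\log^2m$ cells and at most $2^{\log^2m}$ sites. Let $b^*$ be the sum of $w$ over the old cells of one block.

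\medskip\noindent\textbf{Case 1: $b^*>m^\delta$.} We show that $C$ is plain. By~\eqref{eq:inv}, $b^*\le s_02^{\sqrt{\log m}}\log^2m$, so~\eqref{eq:c2} forces $\log m<\ell^3$. Thus $|C|\le2^{2\log^2m}\le s_1$.

The multiset of Hamming weights of the blocks is invariant under $G^C$, and $|\Delta_1|\ge b^*>m^\delta$. Therefore
\[
u(C)\ge\log\binom{|\Delta_1|+m}m\ge\min(|\Delta_1|,m)\ge m^\delta.
\]
Now~\eqref{eq:c1} gives $w(C)\le|C|\le2^{m^{\delta/4}}\le2^{u(C)^{1/4}}$.

Let $E\le G_C$ be the subgroup fixing every block. A block has at most $\ell^6<m_0$ old cells, each with $u\le\ell^6$, so $E/E^0$ is $m_0$-free by Lemma~\ref{lem:free}. By Lemma~\ref{lem:pure}(ii), the image of $E/E^0$ in $F(C)$ has index at most two. Hence $F(C)$ is $m_0$-free.

\medskip\noindent\textbf{Case 2: $b^*\le m^\delta$.} We show in three steps that $C$ is exchangeable.

\emph{Step 1: elements supported on half of the blocks.} Put $j=\lfloor m/2\rfloor$. By Lemma~\ref{lem:tuples} and~\eqref{eq:c1}, a block has fewer than $j$ old cells $C'$, and each $F(C')$ is $j$-free. Let $J$ be a set of $j$ blocks, and let $E\le G(C)$ be the subgroup fixing each of the other blocks setwise. Apply Lemma~\ref{lem:free} to the old cells in those other blocks.

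The image of $E^0$ on $J$ is normal in the image of $E$, which contains $\Alt(J)$. It is nontrivial because $E/E^0$ is $j$-free, so it too contains $\Alt(J)$. After multiplication by members of the groups $G(C')$, every even permutation of $J$ is induced by an element of $G$ that fixes all sites outside the blocks of $J$.

\emph{Step 2: exchanging two blocks.} Let $1,i,i'$ be distinct indices. Use Step 1 for two sets of blocks that share only $\Delta_1$. We obtain $g,h\in G$, supported on these respective sets, with $g\Delta_1=\Delta_i$ and $h\Delta_1=\Delta_{i'}$. The involution $t=\prod_{x\in\Delta_1}(x\ \ gx)$ agrees with $g$ on the support of $h$. Consequently
\[
ghg^{-1}h^{-1}=t\,(hth^{-1})=\prod_{x\in\Delta_1}(x\ \ gx)(hx\ \ gx).
\]
When the three blocks are identified through $g$ and $h$, this element cycles them without any internal permutation.

Doing this for $(i,i')=(2,3),(4,5),\dots$ generates an alternating group on at least $m-1\ge k+2$ identified blocks. That group is $k$-transitive on these blocks, so the exchange of $\Delta_1$ and $\Delta_2$ lies in $G^{(k)}=G$. Conjugating by $G(C)$ gives, for every $i\ge2$, an involution $t_i\in G$ that exchanges $\Delta_1$ with $\Delta_i$ and fixes all other sites. From now on identify the blocks through the $t_i$. These involutions generate $S_m$, and with $L=G(\Delta_1)$ we have $L\wr S_m\le G(C)$.

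\emph{Step 3: the index is small.} Let $g\in G_C$ fix every block and act on $C$ as $(g_1,\dots,g_m)$. Then $gt_ig^{-1}t_i$ is supported on $\Delta_1\cup\Delta_i$ and acts on $\Delta_1$ as $g_1g_i^{-1}$. Conjugation by an element of $S_m$ that fixes $\Delta_1$ moves the second block away from any $k$ given sites. So $g_1g_i^{-1}$, extended by the identity, lies in $G^{(k)}=G$, and hence in $L$. It follows that
\[
[G^C:L\wr S_m]\le|F(\Delta_1)|.
\]
The group $L$ contains $G(C')$ for each old cell $C'\subseteq\Delta_1$, so $\log q=w(\Delta_1)\le b^*\le m^\delta$. Lemma~\ref{lem:tuples}, the bound $\log r!\le r^2$ and~\eqref{eq:c3} show that the index is at most $2^{\beta(C)/11}$. By~\eqref{eq:index}, $u(C)\ge10\beta(C)/11$. Also $\log|F(C)|\le\beta(C)/11$, and~\eqref{eq:exch} follows.
\end{proof}

\subsection{Counting Orbits When No Move Remains}

We use the following theorem of \citet[Corollary 1.1]{maroti}: a primitive group of degree $d$ that does not contain $\Alt(d)$ has order less than $50d^{\sqrt d}$.

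\begin{lemma}[The final partition]\label{lem:count}
If no move applies to $\cP$, then $\Phi:=\sum_{C\in\cP}u(C)\le2\log K(G)$.
\end{lemma}

\begin{proof}
Let $P$ be the group that $G$ induces on the cells. The kernel of this action lies in $\prod_CG^C$, so~\eqref{eq:index} gives $K(G)\ge2^\Phi/|P|$. It suffices to prove $\log|P|\le\Phi/2$.

We need three estimates, with sums over the internal nodes:
\begin{equation}\label{eq:sums}
\sum_vd(v)\le2\Phi,\qquad
\sum_v\mu(v)\log d(v)\le\Phi\log D,\qquad
\sum_v\frac{\mu(v)}{\sqrt{\max(\ell^2,c(v))}}\le\eta_1\Phi.
\end{equation}
The first counts edges. The second holds because the degrees along a path have product at most $D$. For the third, the nodes of height $h+1$ have total weight at most $\Phi$ and satisfy $c(v)\ge2^h$.

\emph{Nodes that are not giant.} Let $\Sigma$ be the sum of $\log|P_v|$ over the internal nodes that are not giant. If $d(v)\ge m_0$, then $\log|P_v|\le\eta_2d(v)$. Since Move I does not apply, every node of height one has at least $m_0$ children or has children of weight above $\ell^2$. Thus every internal node with $d(v)<m_0$ has $c(v)\ge\ell^2$, and satisfies
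\[
\log|P_v|\le d(v)\ell=\mu(v)\ell/c(v)\le\mu(v)/\sqrt{c(v)}.
\]
By~\eqref{eq:sums}, $\Sigma\le(\eta_1+2\eta_2)\Phi$.

We now bound the sum of the logarithms of the orders of the composition factors of $P$.

\emph{Factors other than $\Alt(m)$ with $m\ge m_0$.} List the internal nodes $v_1,v_2,\dots$ with parents before children. Let $Q_i\le P$ fix the children of the first $i$ nodes. This is a subnormal series from $P$ to the trivial group. Since $Q_{i-1}$ is subnormal in the stabilizer of $v_i$, the quotient $Q_{i-1}/Q_i$ is isomorphic to a subnormal subgroup of $P_{v_i}$. Apart from its alternating factor, a giant node supplies at most one factor, of order two. The present factors therefore contribute at most $\Sigma+2\Phi/m_0$.

By Lemma~\ref{lem:heads}, the remaining factors are the tops of the large heads.

\emph{Large heads that are not pure.} Such a head is active at an internal node that is not giant, or at a leaf. The leaf cannot be plain, since plain cells have $m_0$-free $F(C)$. By~\eqref{eq:active} and~\eqref{eq:exch}, these heads contribute at most $\Sigma+\Phi/10$.

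\emph{Pure heads.} In the notation of Lemma~\ref{lem:pure}, a pure head contributes at most
\[
m\log m=\sum_{v\in V}\mu(v)\,\frac{\log m}{b},
\]
and different heads have disjoint sets $V$. Since Move II does not apply, $b>\log^2m$ or $b>8\log D$. In the first case $(\log m)/b\le b^{-1/2}$ and $b\ge\max(\ell^2,c(v))$. In the second, $(\log m)/b\le\log d(v)/(8\log D)$. By~\eqref{eq:sums}, pure heads contribute at most $\eta_1\Phi+\Phi/8$.

Altogether,
\[
\log|P|\le\Bigl(3\eta_1+4\eta_2+\frac2{m_0}+\frac1{10}+\frac18\Bigr)\Phi\le\frac\Phi2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:structure}}

We choose factors of $R$ for each cell $C$ of the final partition, and bound their contribution to $\log K(R)$. Split a plain cell into single sites, which contribute $|C|\le s_1u(C)$. For an exchangeable cell with $q\le D^{16}$, take its group $L\wr S_m$, which contributes $\beta(C)\le2u(C)$.

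For an exchangeable cell with $q>D^{16}$, undo the move that created it. Each old cell $C'$ has $u(C')\le b\le8\log D$. If it is exchangeable, its parameter satisfies $q'\le2^{\beta(C')}\le D^{16}$. So the old cells can be treated by the first two rules, and together they contribute at most $s_1mb\le8s_1m\log D$. On the other hand,
\[
2u(C)\ge\beta(C)\ge m\log(q/m)\ge15m\log D.
\]
Their contribution is thus at most $2s_1u(C)$.

The chosen factors have disjoint supports and lie in $G$. Lemma~\ref{lem:count} gives $\log K(R)\le2s_1\Phi\le4s_1\log K(G)$, so we may take $\kappa_k=4s_1$. \qed

\section{Compiling Equivariant Circuits}\label{app:compile}

\subsection{Setup and Notation}

Let $V_1,\dots,V_r$ be Hilbert spaces with fixed orthonormal bases, of dimensions $q_i\le q$, and let $m_i\ge1$ satisfy $\sum_im_i\le D$. The subspace $\bigotimes_i\operatorname{Sym}^{m_i}(V_i)$ of $\bigotimes_iV_i^{\otimes m_i}$ has an occupation basis $\ket y$. Here $y=(y_{i,a})$ is a string of length at most $Dq$ over $\{0,\dots,D\}$, listed by increasing $i$, with $\sum_ay_{i,a}=m_i$.

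\begin{lemma}[Few-body layers in the occupation basis]\label{lem:layers}
Let $\cS$ be a set of occupation strings of width at most $\omega$, and let $\Pi$ project onto its span. Let each of $H_1,\dots,H_T$ be a sum of at most $(D+1)^k$ Hermitian terms of norm at most one, each acting on at most $k$ tensor factors. On the ranked register of $\lceil\log|\cS|\rceil$ qubits, the product of the layers $e^{-i\theta_t\Pi H_t\Pi}$ is approximated within $\varepsilon$, uniformly on $[-\tau,\tau]^T$, by a compiled circuit with $(Dq\omega)^{O(k)}T^2\tau^2/\varepsilon$ gates. This circuit fixes all unused basis states.
\end{lemma}

\begin{proof}
If $|\cS|=1$, the product is a global phase and no gates are needed. Otherwise expand each term into at most $q^{2k}$ matrix units, with coefficients of modulus at most one. Consider a matrix unit $\ket{a_1\dots a_j}\bra{b_1\dots b_j}$ on $j\le k$ factors, of which $j_i$ have type $i$. Its compression to the symmetric subspace equals its average over all placements, namely
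\[
\prod_i\frac{(m_i-j_i)!}{m_i!}\ \hat a^\dagger_{a_1}\cdots\hat a^\dagger_{a_j}\hat a_{b_1}\cdots\hat a_{b_j}
\]
in bosonic ladder operators. This operator changes only a fixed set of at most $2k$ letters, by fixed amounts. Its matrix elements depend only on those letters and have modulus at most one.

For patterns $\alpha,\alpha'$ on such a set of positions, let $E_{\alpha'\alpha}=\sum\ket{y'}\bra y$. The sum is over $y,y'\in\cS$ that show $\alpha$ and $\alpha'$ respectively and agree elsewhere. Taking Hermitian parts in the expansion above, we can write $\Pi H_t\Pi$ as a sum of at most $\Lambda=(D+1)^{3k}q^{2k}$ operators
\[
\tfrac12(\gamma E_{\alpha'\alpha}+\bar\gamma E_{\alpha\alpha'}),\qquad|\gamma|\le1.
\]
The strings $y$ occurring in $E_{\alpha'\alpha}$ form a set of width at most $\omega^2+1$: run the automaton of $\cS$ on $y$ and $y'$ in parallel, and check the pattern. The same holds for the strings $y'$, and $y\mapsto y'$ preserves lexicographic order. Theorem~\ref{thm:rot} therefore exponentiates each summand exactly, as a matching rotation if $\alpha\ne\alpha'$ and as a phase otherwise. Each exponential takes $(Dq\omega)^{O(1)}$ gates.

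For a sum of $\Lambda$ Hermitian operators of norm at most one, the first-order product formula with $p$ steps has error at most $\theta^2\Lambda^2/(2p)$ \citep[see][]{childs}. Take $p=\lceil T\tau^2\Lambda^2/\varepsilon\rceil$ in every layer. The total error is at most $\varepsilon$, and at most $Tp\Lambda$ exponentials are used.
\end{proof}

\subsection{Proofs of the Compilation Results}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
Take $V_i=\mathbb C^{N+1}$ and $m_i=D_i$. An orbit is determined by the numbers $y_{i,a}$ of sites in block $i$ that have value $a$, and its uniform superposition is $\ket y$. For $\cX_N$ there is one further constraint, $\sum_{i,a}a\,y_{i,a}=N$. An automaton needs to remember only the running count in the current block and the running total. Hence the set $\cS$ of orbits has width at most $(D+1)(N+1)+1$.

Put $\psi=\rk_{\cS}$. This map and its inverse are computed letter by letter from the numbers of accepted continuations, which a backward recursion supplies in polynomial time. Each generator preserves $V_{\rm sym}$, the span of $\cS$, so it agrees there with $\Pi H_t\Pi$. Apply Lemma~\ref{lem:layers}.
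\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Expand a generator in Pauli strings of weight at most $k$. Its coefficients are constant on $G$-orbits, and $G^{(k)}$ has the same orbits on these strings. The generator therefore commutes with the group $R$ of Theorem~\ref{thm:structure}. Since $\ket{0^D}$ is $R$-invariant, the state remains in the $R$-invariant subspace.

Let $V_i$ be the $L_i$-invariant subspace of the qubits in one block of the $i$th factor, with its orbit basis. Then $\dim V_i\le D^{16}$. The $R$-invariant subspace is $\bigotimes_i\operatorname{Sym}^{m_i}(V_i)$, and its occupation basis consists of the uniform superpositions over $R$-orbits. The set of all occupation strings has width at most $D+2$ and size $K(R)\le K^{\kappa_k}$.

Compressing a term $h_A$ to $\bigotimes_iV_i^{\otimes m_i}$ gives an operator of norm at most one on at most $k$ factors. So Lemma~\ref{lem:layers} applies and gives the stated numbers of qubits and gates. The initial state is a single orbit, and is prepared by NOT gates.

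The decoder's table contains generators of each $L_i$ and one representative of each $L_i$-orbit. From the measured rank it recovers the occupation string, assembles a representative bit string, and applies a uniformly random element of $R$. Such an element can be drawn in expected polynomial time from a stabilizer chain \citep{seress}. On the exact compressed state, this returns exactly the Born distribution of $U(\theta)\ket{0^D}$. The total variation distance between the measurement outcomes of two unit vectors is at most their Euclidean distance, and decoding does not increase it.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fermion}]
The bit strings of weight $f$ form a set of width at most $f+2$. In the Jordan--Wigner basis, a nonzero monomial replaces one pattern $\alpha$ on the modes it involves by a pattern $\alpha'$ of the same weight. Its coefficient is constant up to a sign, given by the parity of a fixed set of the other modes. Split the source and target strings by this parity. For each of its two values we obtain sets of width $O(f)$, matched in lexicographic order, and the two parts involve disjoint basis states. Apply Theorem~\ref{thm:rot} to each part, using its phase version if $\alpha=\alpha'$.
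\end{proof}

\end{document}
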